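# A Short Convergence Proof for the Lagrangian-PPA Based Contraction Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** You, Fu and He proposed two contraction methods for $\min\{\theta(x)\mid Ax=b\ (\text{or } Ax\ge b),\ x\in\mathcal X\}$, with $\theta$ finite and convex and $\mathcal X$ closed and convex. For proximal parameters with $rs\ge\frac12\|A^TA\|$, they obtained an ergodic $O(1/t)$ rate and, when a saddle point exists, a contraction inequality and convergence. We give a short, self-contained proof of all these results. The correction matrix is $I+N$ with $N^2=0$, so its inverse is $I-N$, and one Cauchy–Schwarz estimate controls both. The proof treats the two methods together, gives slightly better constants, and is valid for $rs>\frac14\|A^TA\|$ and every relaxation factor in $(0,2)$.

**Key words:** *convex optimization, contraction methods, Arrow–Hurwicz predictor, ergodic convergence rate*

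**Mathematics Subject Classification:** *90C25, 90C30*

## 1 Introduction

Let $\theta:\mathbb R^n\to\mathbb R$ be convex, and hence continuous. Given a nonempty closed convex set $\mathcal X\subset\mathbb R^n$, a matrix $A\in\mathbb R^{m\times n}$ and a vector $b\in\mathbb R^m$, this note is concerned with the problem

$$\min\{\theta(x)\mid Ax=b\ (\text{or } Ax\ge b),\ x\in\mathcal X\}.\tag{1.1}$$

Put $\Lambda=\mathbb R^m$ in the equality case and $\Lambda=\mathbb R^m_+$ in the inequality case. We write $u=(x,\lambda)$ and $\Omega=\mathcal X\times\Lambda$, and let $\Omega^*$ be the set of saddle points on $\Omega$ of

$$L(x,\lambda)=\theta(x)-\lambda^T(Ax-b).$$

Our measure of error is the gap function

$$G(\tilde u,u)=L(\tilde x,\lambda)-L(x,\tilde\lambda).\tag{1.2}$$

It is convex and continuous in $\tilde u$, and $G(\tilde u,u)=-G(u,\tilde u)$. For $u^*\in\Omega$, the saddle point inequalities amount to

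$$u^*\in\Omega^*\iff G(u^*,u)\le0,\quad\forall u\in\Omega.\tag{1.3}$$

With $F(u)=(-A^T\lambda,\ Ax-b)$, expanding (1.2) gives $G(\tilde u,u)=\theta(\tilde x)-\theta(x)+(\tilde u-u)^TF(u)$. This is the error measure used by You, Fu and He [13].

The methods of [13] solve (1.1) by a proximal step on $L$ in each variable, followed by a correction. Our purpose is to simplify the proof of their convergence and of their ergodic rate, with no loss in hypotheses or constants.

Section 2 recalls the methods and the earlier proofs, and explains the simplification. Section 3 bounds the gap at the predictor. Convergence is proved in Section 4 and the rate in Section 5; these proofs use no result from the references. Section 6 gives an example on sharpness.

## 2 Preliminaries and the Motivation

Fix $r,s>0$ and $\gamma\in(0,2)$. Let $H=\operatorname{diag}(rI_n,sI_m)$, $\langle u,v\rangle_H=u^THv$ and $\|u\|_H^2=\langle u,u\rangle_H$. Unsubscripted norms are Euclidean or spectral. Starting from any $u^0\in\mathbb R^{n+m}$, the $k$-th iteration computes a predictor $\tilde u^k\in\Omega$ by

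$$\tilde x^k=\arg\min\{L(x,\hat\lambda^k)+\tfrac r2\|x-x^k\|^2\mid x\in\mathcal X\},\tag{2.1a}$$

$$\tilde\lambda^k=\arg\max\{L(\hat x^k,\lambda)-\tfrac s2\|\lambda-\lambda^k\|^2\mid\lambda\in\Lambda\}.\tag{2.1b}$$

The order of these two steps determines the frozen arguments and a matrix $N$:

$$
\begin{aligned}
&\text{primal-dual order:}&&(\hat x^k,\hat\lambda^k)=(\tilde x^k,\lambda^k),&&N=\begin{pmatrix}0&\frac1rA^T\\0&0\end{pmatrix};\\
&\text{dual-primal order:}&&(\hat x^k,\hat\lambda^k)=(x^k,\tilde\lambda^k),&&N=\begin{pmatrix}0&0\\-\frac1sA&0\end{pmatrix}.
\end{aligned}\tag{2.2}
$$

With $M=I+N$, $d^k=u^k-\tilde u^k$ and $g^k=Md^k$, the correction is

$$u^{k+1}=u^k-\gamma\alpha_k^*g^k,\qquad\alpha_k^*=\frac{\langle d^k,g^k\rangle_H}{\|g^k\|_H^2}.\tag{2.3}$$

The denominator vanishes only when $d^k=0$, and then we set $\alpha_k^*=1$. The averaged predictors are

$$\tilde u_t=\frac1{\Upsilon_t}\sum_{k=0}^t\alpha_k^*\tilde u^k,\qquad\Upsilon_t=\sum_{k=0}^t\alpha_k^*.\tag{2.4}$$

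The main result of [13] (Theorems 4.4, 4.5, 4.7 and 5.3 there) assumes $rs\ge\frac12\|A^TA\|$ and $\gamma\in[1,2)$. It states that

$$\|u^{k+1}-u^*\|_H^2\le\|u^k-u^*\|_H^2-\frac{\gamma(2-\gamma)}{16}\|u^k-\tilde u^k\|_H^2,\quad\forall u^*\in\Omega^*,\tag{2.5}$$

that $\{u^k\}$ converges to a point of $\Omega^*$ (tacitly assumed nonempty), and that

$$G(\tilde u_t,u)\le\frac2{\gamma(t+1)}\|u-u^0\|_H^2,\quad\forall u\in\Omega.\tag{2.6}$$

The predictor is a step of the Arrow–Hurwicz method [1], which by itself need not converge [7]. The correction is a relaxed projection onto a separating hyperplane, as in [6, 11]. He and Yuan [8] used such corrections to relax the step size conditions of primal-dual methods. The condition

$$rs>\tfrac14\|A^TA\|,\qquad\text{that is,}\qquad c:=1-\frac{\|A\|}{2\sqrt{rs}}>0,\tag{2.7}$$

is not new. It appears for a related method in [10]. It also says that $HM$ has a positive definite symmetric part, so convergence of the iterates under (2.7) follows from the general theorems on maximally monotone operators of Latafat and Patrinos [9], Giselsson [5], and Bùi and Combettes [2].

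The work in proving (2.5) and (2.6) lies in bounding $\langle d^k,g^k\rangle_H$ from below twice: by a multiple of $\|d^k\|_H^2$, and by a multiple of $\|g^k\|_H^2$. The closest proofs do this in one of two ways.

* In [13] the two bounds have separate proofs. The first is a chain of Young inequalities. For the second, the matrix $2(HM+M^TH)-M^THM$ is computed and split into two suitably chosen block matrices, whose positivity is then checked.
* In [5, 9], and in the recent analysis of an adaptive variant by Xu and He [12], the second bound is obtained from the first by a norm comparison. This loses too much to give the constants in (2.5) and (2.6). For example, at $rs=\frac12\|A^TA\|$ the comparison $\|g^k\|_H\le\|M\|_H\|d^k\|_H$ gives for $\alpha_k^*$ the lower bound $c/\|M\|_H^2=(1-1/\sqrt2)/(2+\sqrt3)<0.08$, where $1/4$ is wanted.

Our observation is that the two bounds are the same inequality. Since $N^2=0$, the relation $g^k=(I+N)d^k$ can be read backwards as $d^k=(I-N)g^k$, and the Cauchy–Schwarz inequality does not see the sign of $N$. This removes both the block matrix argument and the norm comparison, and it gives the best possible lower bound for $\alpha_k^*$.

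The remaining ingredients are standard. We use the usual Fejér argument, and we keep the comparison point free in the one-step estimate, as is customary in ergodic analyses [3, 4]. One expansion of a square then replaces the separate one-step analyses in Sections 4 and 5 of [13].

## 3 The Gap at the Predictor

If $f$ is convex and $\tilde z$ minimizes $f(z)+\frac\rho2\|z-a\|^2$ over a convex set $Z$, then

$$f(\tilde z)-f(z)\le\rho(\tilde z-z)^T(a-\tilde z),\quad\forall z\in Z.\tag{3.1}$$

To see this, compare $\tilde z$ with $\tilde z+\tau(z-\tilde z)$, use the convexity of $f$, divide by $\tau$ and let $\tau\downarrow0$. The following lemma is the optimality condition of the predictor (Lemma 3.1 of [13]), written in terms of the gap.

**Lemma 3.1.** *For either order in (2.2),*

$$G(\tilde u^k,u)\le\langle\tilde u^k-u,\ g^k\rangle_H,\quad\forall u\in\Omega.\tag{3.2}$$

*Proof.* Applying (3.1) to (2.1a) and (2.1b) gives

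$$
\begin{aligned}
L(\tilde x^k,\hat\lambda^k)-L(x,\hat\lambda^k)&\le r(\tilde x^k-x)^T(x^k-\tilde x^k),\\
L(\hat x^k,\lambda)-L(\hat x^k,\tilde\lambda^k)&\le s(\tilde\lambda^k-\lambda)^T(\lambda^k-\tilde\lambda^k).
\end{aligned}
$$

The right sides add up to $\langle\tilde u^k-u,d^k\rangle_H$. Replacing the hats by tildes turns the sum of the left sides into $G(\tilde u^k,u)$. This replacement adds

$$(\tilde x^k-x)^TA^T(\hat\lambda^k-\tilde\lambda^k)-(\tilde\lambda^k-\lambda)^TA(\hat x^k-\tilde x^k),$$

which equals $\langle\tilde u^k-u,Nd^k\rangle_H$ in both cases of (2.2). Since $d^k+Nd^k=g^k$, we obtain (3.2). □

## 4 Contraction and Convergence

In this section and the next, the sequences are generated by (2.1)–(2.3) in either order, with $\gamma\in(0,2)$, and $c$ is the constant in (2.7).

**Lemma 4.1.** *Under (2.7), we have $\langle d^k,g^k\rangle_H\ge c\|d^k\|_H^2$ and $\alpha_k^*\ge c$.*

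*Proof.* For every $v=(x,\lambda)\in\mathbb R^{n+m}$,

$$|\langle v,Nv\rangle_H|=|\lambda^TAx|\le\|A\|\,\frac{r\|x\|^2+s\|\lambda\|^2}{2\sqrt{rs}}=(1-c)\|v\|_H^2,$$

so $\langle v,(I\pm N)v\rangle_H\ge c\|v\|_H^2$. Now $g^k=(I+N)d^k$ and, because $N^2=0$, also $d^k=(I-N)g^k$. The choices $v=d^k$ and $v=g^k$ give the two assertions. (If $d^k=0$, then $\alpha_k^*=1\ge c$.) □

**Theorem 4.2.** *Under (2.7), for all $u\in\Omega$ and $k\ge0$,*

$$\|u^k-u\|_H^2-\|u^{k+1}-u\|_H^2\ \ge\ 2\gamma\alpha_k^*\,G(\tilde u^k,u)+\gamma(2-\gamma)c^2\|d^k\|_H^2.\tag{4.1}$$

*In particular,*

$$\|u^{k+1}-u^*\|_H^2\le\|u^k-u^*\|_H^2-\gamma(2-\gamma)c^2\|u^k-\tilde u^k\|_H^2,\quad\forall u^*\in\Omega^*.\tag{4.2}$$

*Proof.* We have $u^k-u=(\tilde u^k-u)+d^k$ and $\alpha_k^*\|g^k\|_H^2=\langle d^k,g^k\rangle_H$. By (2.3), the left side of (4.1) therefore equals

$$2\gamma\alpha_k^*\langle u^k-u,g^k\rangle_H-(\gamma\alpha_k^*)^2\|g^k\|_H^2=2\gamma\alpha_k^*\langle\tilde u^k-u,g^k\rangle_H+\gamma(2-\gamma)\alpha_k^*\langle d^k,g^k\rangle_H.$$

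Lemmas 3.1 and 4.1 now give (4.1). For $u^*\in\Omega^*$ we have $G(\tilde u^k,u^*)=-G(u^*,\tilde u^k)\ge0$ by (1.3), which gives (4.2). □

**Theorem 4.3.** *If (2.7) holds and $\Omega^*\ne\emptyset$, then $\{u^k\}$ converges to a point of $\Omega^*$.*

*Proof.* By (4.2), $\{u^k\}$ is bounded and $\sum_k\|d^k\|_H^2<\infty$. Hence $d^k\to0$ and $g^k=Md^k\to0$. Choose a subsequence $u^{k_j}\to u^\infty$. Then $\tilde u^{k_j}\to u^\infty$ as well, so $u^\infty$ lies in the closed set $\Omega$. Passing to the limit in (3.2) gives $G(u^\infty,u)\le0$ for all $u\in\Omega$, that is, $u^\infty\in\Omega^*$. By (4.2) again, $\|u^k-u^\infty\|_H$ is nonincreasing. It tends to zero along a subsequence, so it tends to zero. □

## 5 The Ergodic Convergence Rate

**Theorem 5.1.** *Under (2.7), for every integer $t\ge0$ the average $\tilde u_t$ in (2.4) lies in $\Omega$ and satisfies*

$$G(\tilde u_t,u)\le\frac{\|u-u^0\|_H^2}{2c\gamma(t+1)},\quad\forall u\in\Omega.\tag{5.1}$$

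*Proof.* Since $\alpha_k^*\ge c>0$, the point $\tilde u_t$ is a convex combination of points of $\Omega$, and $\Upsilon_t\ge c(t+1)$. By the convexity of $G(\cdot,u)$ and the sum of (4.1) over $k=0,\dots,t$,

$$G(\tilde u_t,u)\le\frac1{\Upsilon_t}\sum_{k=0}^t\alpha_k^*G(\tilde u^k,u)\le\frac{\|u-u^0\|_H^2}{2\gamma\Upsilon_t}\le\frac{\|u-u^0\|_H^2}{2c\gamma(t+1)}.\qquad\square$$

**Remark 5.2.** Suppose that $rs\ge\frac12\|A^TA\|$, with equality allowed. Then $c\ge1-1/\sqrt2>1/4$, so

$$\alpha_k^*>\frac14,\qquad c^2>\frac1{16},\qquad\frac1{2c}<2.$$

Thus (4.2) implies (2.5), Theorem 4.3 gives convergence, and (5.1) implies (2.6). This proves the main result of [13] in full, for both orders.

## 6 An Example on Sharpness

The following example is not needed for the proofs above. Take $n=m=1$, $\theta=0$, $\mathcal X=\Lambda=\mathbb R$, $A=a>0$, $b=0$ and $r=s=1$. Then $\Omega^*=\{0\}$ and $c=1-a/2$. In the primal-dual order,

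$$\tilde x^k=x^k+a\lambda^k,\qquad\tilde\lambda^k=\lambda^k-a\tilde x^k.$$

For $\tau\in\mathbb R$, start from $\lambda^0=a-\tau$ and $x^0=1-a\lambda^0$, so that $u^0\ne0$. We find

$$\tilde u^0=(1,-\tau),\qquad d^0=a(\tau-a,\ 1),\qquad g^0=a(\tau,\ 1),\qquad\alpha_0^*=1-\frac{a\tau}{1+\tau^2}.$$

If $a<2$, the choice $\tau=1$ gives $\alpha_0^*=c$, so the step size bound of Lemma 4.1 is attained.

If $a\ge2$, which is exactly when (2.7) fails, let $\tau$ be a real root of $\tau^2-a\tau+1=0$. Then $\alpha_0^*=0$ and $u^k=u^0\notin\Omega^*$ for all $k$. Hence in Theorem 4.3 the constant $\frac14$ of (2.7) cannot be lowered, and the inequality must be strict.

## References

[1] K.J. Arrow, L. Hurwicz and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, Stanford, 1958.

[2] M.N. Bùi and P.L. Combettes, Warped proximal iterations for monotone inclusions, *Journal of Mathematical Analysis and Applications* 491 (2020) 124315; arXiv:1908.07077.

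[3] X.J. Cai, G.Y. Gu and B.S. He, On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators, *Computational Optimization and Applications* 57 (2014) 339–363.

[4] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *Journal of Mathematical Imaging and Vision* 40 (2011) 120–145.

[5] P. Giselsson, Nonlinear forward-backward splitting with projection correction, *SIAM Journal on Optimization* 31 (2021) 2199–2226; arXiv:1908.07449.

[6] B.S. He, A class of projection and contraction methods for monotone variational inequalities, *Applied Mathematics and Optimization* 35 (1997) 69–76.

[7] B.S. He, Y.F. You and X.M. Yuan, On the convergence of primal-dual hybrid gradient algorithm, *SIAM Journal on Imaging Sciences* 7 (2014) 2526–2537.

[8] B.S. He and X.M. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective, *SIAM Journal on Imaging Sciences* 5 (2012) 119–149.

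[9] P. Latafat and P. Patrinos, Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators, *Computational Optimization and Applications* 68 (2017) 57–93; arXiv:1602.08729.

[10] F. Ma, Y.M. Bi and B. Gao, A prediction-correction-based primal-dual hybrid gradient method for linearly constrained convex minimization, *Numerical Algorithms* 82 (2019) 641–662.

[11] M.V. Solodov and B.F. Svaiter, A hybrid projection-proximal point algorithm, *Journal of Convex Analysis* 6 (1999) 59–70.

[12] S.J. Xu and B.S. He, Adaptive primal dual hybrid gradient algorithms based on average spectrum for saddle point problems, arXiv:2603.00644, 2026.

[13] Y.F. You, X.L. Fu and B.S. He, Lagrangian-PPA based contraction methods for linearly constrained convex optimization, *Pacific Journal of Optimization* 10 (2014) 199–213.
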